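\documentclass[aps,pre,onecolumn,10pt,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Com}{\mathsf{C}}
\newcommand{\Rel}{\mathsf{R}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Analytic forces cannot create exactly autonomous macroscopic variables\\ in overdamped random walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A macroscopic variable is autonomous, or informationally closed, if the microscopic state adds nothing to the prediction of its future. Symmetries produce such variables, but it has been unclear which others exist and what part interactions play. We address this for finitely many overdamped random walkers with additive Gaussian noise and real-analytic, non-explosive forces, admitting every measurable function of the positions as a candidate.
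We prove that a variable is exactly autonomous if and only if it is autonomous both for free walkers and for the noiseless motion. Such forces, whatever their interaction order, can therefore remove autonomous variables but cannot add any.
If the forces derive from a confining potential satisfying a moment condition, every autonomous variable is equivalent to finitely many polynomials, and is also autonomous for independent walkers in identical harmonic traps. In that non-interacting system it passes the causal emergence test $\Psi>0$, unless it is a list of single-coordinate variables.
Finally, we consider connected networks of at least three harmonically trapped walkers, joined by anharmonic central springs of a common form and excluding purely quartic anharmonicity on networks with triangles. Here every autonomous variable either is a function of the centre of mass or determines all mutual distances up to a symmetry of the network. In one dimension the autonomous levels can be listed completely: a uniform open chain has exactly $24$, whatever its length.
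\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A macroscopic description of a complex system is often regarded as a level in its own right when it can be predicted without looking at the parts. In information theory this means that the transfer entropy from the microscopic state to the macroscopic variable vanishes. The property is known as informational closure \cite{bertschinger,pfante,software} or dynamical independence \cite{barnett}. Its Markovian form is the classical notion of lumpability \cite{kemeny,rogers}.

It is tempting to credit such autonomy to the interactions between the parts, that is, to read a behaviour as evidence of a mechanism \cite{disentangling}. Liardi \textit{et al.}~\cite{liardi} tested this reading on a chain of random walkers joined by linear springs. They found that the centre of mass (c.o.m.) is autonomous at every coupling strength, and that it meets the criterion $\Psi>0$ for causal emergence \cite{reconciling} even when the walkers are uncoupled. They left open how autonomy, causal emergence and higher-order interactions are related in general. Couture \cite{couture} has since verified that the law of the c.o.m.\ is unaffected by any pair force obeying Newton's third law. Rosas \cite{rosas} showed that each group of dynamical symmetries yields a closed level, and proposed symmetry as an origin of hierarchical emergence.

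These results establish closure for variables that are given in advance, while the search for unknown ones has been developed mainly for linear variables of linear systems \cite{barnett}. They leave room for a nonlinear force to support an unexpected autonomous variable, one that exists because of the interactions. Excluding this requires control of all functions of the state at once.

Here we obtain that control for overdamped Langevin dynamics with additive noise and real-analytic, non-explosive forces. Every exactly autonomous variable turns out to be autonomous for free walkers already (Theorem~\ref{thm:separation}). For confining gradient forces with a moment condition, we describe all autonomous variables (Theorem~\ref{thm:gradient}). For trapped networks of anharmonic springs, outside one quartic case, we prove a converse to the symmetry principle: any autonomous variable that is not a function of the c.o.m.\ retains the whole shape of the configuration up to symmetry (Theorem~\ref{thm:network}). We also show that the observation of Ref.~\cite{liardi} on $\Psi$ extends to every collective autonomous variable of the gradient systems above (Theorem~\ref{thm:psi}).

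The closest mathematical work is geometric. Smooth Markov functions of a diffusion are related to Riemannian submersions \cite{elworthy}, and for scalar functions of free Brownian motion they are the isoparametric functions classified by Levi-Civita and Segre \cite{segre}. Mendes and Radeschi \cite{mendes}, building on Ref.~\cite{lytchak}, matched partitions of a sphere into equidistant submanifolds with algebras of polynomials closed under the Laplacian; see Ref.~\cite{lin} for compact homogeneous spaces. We borrow these algebras, the use of an averaging operator, and the idea that focal distances determine mean curvature \cite{alexandrino,lin}. Those classifications concern the Laplacian alone. Our contribution is to treat nonlinear forces, starting from a variable that is only measurable.

Section~\ref{sec:example} explains the main idea for two walkers, and Sec.~\ref{sec:model} defines the model. The theorems are stated in Sec.~\ref{sec:results} and discussed in Sec.~\ref{sec:discussion}. The appendices contain the proofs.

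\section{A simple example}\label{sec:example}

Consider two walkers on a line, so that the state $X_t$ is a point of the plane, moving under a force $b$ and Gaussian noise. Let $V$ be the signed distance from $X_t$ to a fixed ellipse, and let $\kappa$ be the curvature of the ellipse at the nearest point. Close to the ellipse, It\^o's formula gives
\begin{equation}\label{eq:ellipse}
dV=\Bigl(b\cdot\nabla V+\frac{\kappa}{1+\kappa V}\Bigr)dt+\sqrt2\,dB_t ,
\end{equation}
where $B_t$ is a Brownian motion. The second term of the drift comes from the noise. It varies around the ellipse, so $V$ is not autonomous for free walkers.

It seems that an interaction could repair this. Near the ellipse, we may choose $b$ to cancel the offending term, and $V$ then moves as a free walker. However, along each normal line that term has a pole at the centre of curvature, $V=-1/\kappa$. A force that is analytic in the whole plane has no poles. If the drift is to be the same function of $V$ on two normal lines, their poles must agree. Then $\kappa$ is constant, the ellipse is a circle, and no repair was needed. Theorem~\ref{thm:separation} turns this obstruction into a statement about all variables in any dimension.

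\section{Model}\label{sec:model}

We take $N$ walkers in $\R^d$ and collect their positions in $X_t\in\R^n$, with $n=Nd$. They obey the overdamped Langevin equation
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
where $B_t$ is a standard Brownian motion in $\R^n$. Any constant non-degenerate noise covariance can be brought to this form by a linear change of coordinates. We write $L=\Delta+b\cdot\nabla$ for the generator, where $\Delta$ is the Laplacian, and $P_tg(x)=\E[g(X_t)\mid X_0=x]$. \emph{Free walkers} have $b=0$ and semigroup $P^0_t$. The \emph{noiseless motion} is the flow $\varphi_t$ of $\dot x=b(x)$. We use two sets of hypotheses.
\begin{itemize}
\item[(H1)] The force $b$ is real-analytic on $\R^n$, and neither Eq.~\eqref{eq:sde} nor the noiseless motion escapes to infinity in finite positive time.
\item[(H2)] In addition to (H1), $b=-\nabla U$, the measure $\mu\propto e^{-U}dx$ is a probability measure, and every polynomial in the coordinates and the partial derivatives of $U$ is $\mu$-integrable.
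\end{itemize}
The bound $x\cdot b(x)\le C(1+|x|^2)$ is enough to prevent escape. Hypothesis (H1) allows non-reciprocal forces and interactions of any order. Under (H2) we always place the origin at the mean of $\mu$.

A \emph{macroscopic variable} is any Borel map $V$ from $\R^n$ to a standard Borel space, and $V_t=V(X_t)$. Its \emph{level} $\cF$ is the $\sigma$-algebra generated by $V$ and the Lebesgue null sets. Variables with the same level are \emph{equivalent}: each is almost everywhere a function of the other. We call $V$ \emph{autonomous} if, for an initial state with a positive density, the transfer entropy
\begin{equation}\label{eq:te}
\cT_\tau(V)=I(X_0;V_\tau\mid V_0)
\end{equation}
vanishes for all $\tau>0$. This is the Markovian form of closure used in Ref.~\cite{liardi}. It says that $P_\tau g$ is $\cF$-measurable whenever $g$ is bounded and $\cF$-measurable, so it does not depend on the initial density.

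A continuous function is \emph{macroscopic} if it is $\cF$-measurable. We write $x\sim y$ if all continuous macroscopic functions agree at $x$ and $y$, and call the equivalence classes \emph{macrostates}. This definition is insensitive to changes of $V$ on null sets.

\section{Results}\label{sec:results}

\subsection{Separation of force and noise}

\begin{theorem}\label{thm:separation}
Assume (H1). A macroscopic variable is autonomous for Eq.~\eqref{eq:sde} if and only if both of the following hold:
\begin{enumerate}
\item it is autonomous for free walkers;
\item it is autonomous for the noiseless motion, meaning that $x\sim y$ implies $\varphi_t(x)\sim\varphi_t(y)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:separation}. Its main content is the necessity of the two conditions. Force and noise can each carry microscopic information into a macroscopic variable, and these two contributions can never cancel.

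Neither condition involves the strength of the noise. As long as (H1) holds, the exactly autonomous variables of a given force are therefore the same at every positive temperature.

\subsection{Gradient forces}

Following Ref.~\cite{mendes}, a \emph{Laplacian algebra} on a Euclidean space $E$ is an algebra $A$ of polynomials that contains $1$ and $|\xi|^2$ and satisfies $\Delta A\subset A$. The invariants of any group of orthogonal maps are an example. Given a subspace $E\subset\R^n$, we write $x=\xi+\zeta$ with $\xi\in E$ and $\zeta\in E^\perp$.

\begin{theorem}\label{thm:gradient}
Assume (H2). The following are equivalent.
\begin{enumerate}
\item[(a)] $\cT_\tau(V)=0$ for one value of $\tau>0$.
\item[(b)] $V$ is autonomous.
\item[(c)] There are a subspace $E$ and a Laplacian algebra $A$ on $E$ such that the level of $V$ is generated by the polynomials $p(\xi)$, $p\in A$, and
\begin{equation}\label{eq:split}
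U(\xi+\zeta)=U_1(\xi)+U_2(\zeta),
\end{equation}
with $U_1$ constant on the common level sets of $A$.
\end{enumerate}
Finitely many polynomials suffice in (c). In particular, every autonomous variable of $U$ is autonomous for the non-interacting potential $U_0(x)=\theta|x|^2/2$, for any $\theta>0$.
\end{theorem}

The proof is in App.~\ref{app:gradient}. The polynomials appear even though $U$ need not be polynomial and $V$ need not be continuous. The independent walkers of Ref.~\cite{liardi} thus serve as a reference for the entire class (H2): each potential selects its autonomous levels from theirs.

Some of these levels do not come from symmetries. The quartic polynomials $Q$ of Ferus, Karcher and M\"unzner \cite{fkm} generate, with $|x|^2$, Laplacian algebras whose level sets are in most cases not orbits of a group of isometries. By Theorem~\ref{thm:gradient}, the pair $(|x|^2,Q)$ is autonomous for $U=|x|^4+\epsilon Q$ with small $\epsilon$. A converse to the symmetry principle must therefore use the structure of the interactions.

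\subsection{Networks of anharmonic springs}

Let $\cG$ be a connected graph on $N\ge3$ walkers, with couplings $\gamma_{ij}>0$ on its edges. For $\theta>0$, set
\begin{equation}\label{eq:network}
U(x)=\frac\theta2\sum_{i}|x_i|^2+\sum_{ij\in\cG}\gamma_{ij}\,w\bigl(|x_i-x_j|^2\bigr).
\end{equation}
Here $w$ is analytic on a neighbourhood of $[0,\infty)$, with Taylor series $\sum_m w_mr^m$ at zero. A linear $w$ on an open chain gives the model of Ref.~\cite{liardi} in continuous time. We instead assume:
\begin{itemize}
\item[(H3)] The potential \eqref{eq:network} satisfies (H2). Either $w_m\ne0$ for some $m\ge3$, or $w_2\ne0$ and $\cG$ has no triangles.
\end{itemize}
On chains, trees and hypercubic lattices, the second requirement admits every anharmonic $w$.

Let $\Aut(\cG)$ be the group of permutations of the walkers that preserve the edges and their couplings. The \emph{shape} of a configuration is the matrix of distances $|x_i-x_j|$ between all pairs of walkers, taken modulo $\Aut(\cG)$. Let $\Com$ be the subspace in which all $x_i$ are equal, and let $\Rel=\Com^\perp$ be the space of positions relative to the c.o.m. For $d=1$, the group $G=\{\pm1\}\times\{\pm1\}\times\Aut(\cG)$ acts by
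\begin{equation}
(\epsilon,\epsilon',\sigma):\ x_\Com+x_\Rel\longmapsto \epsilon\,x_\Com+\epsilon'\sigma x_\Rel ,
\end{equation}
and we write $G_E$ for the group of maps that it induces on an invariant subspace $E$.

\begin{theorem}\label{thm:network}
Assume (H3).
\begin{enumerate}
\item[(a)] In any dimension $d$, every autonomous variable either is a function of the c.o.m.\ or determines the shape, up to null sets.
\item[(b)] For $d=1$, the autonomous levels are in bijection with the pairs $(E,H)$, where $E$ is one of $\{0\}$, $\Com$, $\Rel$, $\R^N$ and $H$ is a subgroup of $G_E$. The variable attached to $(E,H)$ is the $H$-orbit of the projection of $x$ on $E$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:network}. The c.o.m.\ and the shape are both autonomous, so (a) is sharp. In particular, the radius of gyration of such a network is not exactly autonomous, and it cannot be made so by adding further variables unless they reveal the entire shape.

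For an open chain with equal couplings and $d=1$, the four groups $G_E$ are $\mathbb Z_2^k$ with $k=0,1,2,3$. Counting their subgroups gives
\begin{equation}
1+2+5+16=24
\end{equation}
autonomous levels for every $N\ge3$, including the constant and the full state. The only non-constant ones that discard more than one degree of freedom are the c.o.m.\ and its absolute value. The harmonic chain has at least $2^N$ levels, since any set of normal modes is autonomous. An arbitrarily weak anharmonicity reduces the list to $24$.

The condition on triangles cannot simply be dropped. For three walkers on a line,
$\sum_{i<j}(x_i-x_j)^4=\frac12\bigl[\sum_{i<j}(x_i-x_j)^2\bigr]^2$.
A triangle of equal quartic springs thus has an additional rotational symmetry, and its radius of gyration is autonomous.

\subsection{Causal emergence}

We take the $n$ coordinates $X^j$ as the parts of the system. The criterion of Ref.~\cite{reconciling} declares $V$ causally emergent when
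\begin{equation}
\Psi_\tau(V)=I(V_0;V_\tau)-\sum_{j=1}^n I(X_0^j;V_\tau)
\end{equation}
is positive. Let $\Psi^0_\tau(V)$ be its value in the stationary state of the non-interacting potential $U_0$. We call $V$ \emph{local} if it is equivalent to a list, possibly empty, whose entries have the form $x^j$ or $|x^j|$.

\begin{theorem}\label{thm:psi}
Let $V$ be autonomous for some potential satisfying (H2). If $V$ is local, then $\Psi^0_\tau(V)=0$ for all $\tau>0$. Otherwise $\Psi^0_\tau(V)>0$ for all $\tau>0$.
\end{theorem}

The proof is in App.~\ref{app:information}. The emergence of the c.o.m.\ of uncoupled walkers is one instance of this theorem. The same happens for every autonomous variable that is collective at all, however complicated the potential in which it was found.

\subsection{Histories and approximate closure}

Closure is often defined by conditioning on the entire past of $V$ \cite{barnett,software,rosas}, and in data it holds at best approximately. Both weaker notions lead back to the levels classified above.

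\begin{proposition}\label{prop:robust}
Assume (H2), and let the system be stationary.
\begin{enumerate}
\item[(a)] Suppose that $(V_s)_{s>0}$ and $(X_s)_{s\le0}$ are conditionally independent given $(V_s)_{s\le0}$. Then $V$ is a function of an autonomous variable whose present value is determined by the history of $V$.
\item[(b)] Suppose that $P_\tau$ is compact on $L^2(\mu)$, as it is for uniformly convex $U$. If $\cT_\tau(V^{(k)})\to0$, then there is an autonomous $V$ such that, along a subsequence, $\E_\mu[g\mid V^{(k)}]\to\E_\mu[g\mid V]$ in $L^2(\mu)$ for every $g\in L^2(\mu)$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:information}. For a fixed uniform chain with convex anharmonic springs and $d=1$, variables of vanishingly small transfer entropy can therefore accumulate only at the $24$ exact levels.

\section{Discussion}\label{sec:discussion}

\subsection{Autonomy and mechanisms}

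Within (H1), the fact that a variable is exactly autonomous never certifies an interaction, because the same variable is autonomous without any force. Theorem~\ref{thm:psi} shows that adding the test $\Psi>0$ does not help. The baseline here consists of free or identically trapped walkers. Relative to another baseline, such as unequal traps, an added force may restore a level that the traps had removed.

Information about mechanisms can instead be found in the law that an autonomous variable obeys. Suppose that $d=1$, that (H2) holds, and that $U$ is a sum of terms involving at most $k<N$ walkers each. If the c.o.m.\ is autonomous, Eq.~\eqref{eq:split} gives $U=u(s)+U_2(x_\Rel)$ with $s=\sum_ix_i$. Applying $\partial_1\cdots\partial_{k+1}$ to $\sum_i\partial_iU=Nu'(s)$ yields $u^{(k+2)}=0$. Confinement then forces $u$ to have even degree at most $k+1$. For pair interactions among three or more walkers, an autonomous c.o.m.\ must be an Ornstein--Uhlenbeck process. In this setting, a c.o.m.\ that is both autonomous and non-Gaussian in the stationary state does certify a higher-order mechanism.

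\subsection{Implications for coarse-graining}

For networks satisfying (H3), any variable that is not a function of the c.o.m.\ and does not retain the shape has positive transfer entropy at every lag. Enlarging the class of candidates, for instance from linear maps to neural networks, cannot remove this leakage entirely.

Useful collective variables of such networks must therefore be approximate, as in the theory of effective dynamics \cite{legoll}. Our results do not prevent interactions from creating very good approximate closure through metastability or large size. Proposition~\ref{prop:robust}(b) concerns a fixed system and gives no bound uniform in $N$.

\section{Conclusion}

For overdamped walkers with additive noise and analytic, non-explosive forces, exact autonomy is inherited from the free walkers, and the forces decide only which levels survive. For anharmonic networks satisfying (H3), every surviving level is a function of the c.o.m.\ or retains the shape.

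The proofs use continuous time and forces that are analytic everywhere. They do not cover inertia, discrete-time updates, state-dependent noise, or non-analytic and singular forces. We have also not classified the levels of quartic networks with triangles. A natural next problem is to bound from below the transfer entropy of all other variables, and to determine how that bound decays with the size of the system.

\appendix

\section{Macroscopic functions}\label{app:functions}

Let $\cA$ be the algebra of real-analytic macroscopic functions of a given level $\cF$.

\begin{lemma}\label{lem:basic}
(i) Let $f_1,f_2,\dots$ be continuous, and let $h$ be continuous on an open set $\Omega$ of full measure. If $h$ is constant on the common level sets of the $f_j$ within $\Omega$, then on $\Omega$ it is a Borel function of the $f_j$. In particular, a continuous function that is constant on macrostates within such a set $\Omega$ is macroscopic.

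Suppose next that $V$ is autonomous for a force satisfying (H1).

(ii) The bounded elements of $\cA$ generate $\cF$, and every bounded continuous macroscopic function is a bounded pointwise limit of them. Hence $x\sim y$ if and only if $f(x)=f(y)$ for all $f\in\cA$.

(iii) If $f$ and $g$ are smooth and macroscopic, so are $Lf$ and $\nabla f\cdot\nabla g$.
\end{lemma}

\begin{proof}
(i) Put $\mathbf f=(f_j)_j$. The set $S=\{x\in\Omega:h(x)>c\}$ is a countable union of compact sets, so $\mathbf f(S)$ is Borel. By hypothesis $S=\Omega\cap\mathbf f^{-1}(\mathbf f(S))$, which proves the first claim. For the second, the complement of $\sim$ in $\R^n\times\R^n$ is a union of open sets $\{f(x)\ne f(y)\}$. Countably many of them suffice, by the Lindel\"of property.

(ii) Let $g$ be bounded and $\cF$-measurable. Then $P_tg$ is a weak solution of $\partial_tu=Lu$. As $t\to0$ it tends to $g$ in $L^2_{\rm loc}$, as one sees by killing the process outside a large ball. The convergence is pointwise if $g$ is continuous. For $z>0$ define
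\begin{equation}
g_z=\int_0^\infty k(z,t)\,P_tg\,dt,\qquad k(z,t)=\frac{z\,e^{-z^2/4t}}{\sqrt{4\pi t^3}} .
\end{equation}
The kernel is a probability density in $t$ that concentrates at zero as $z\to0$. So $g_z$ is bounded, is $\cF$-measurable, and tends to $g$ in the same senses. Since $\partial_tk=\partial_z^2k$, we have $(\partial_z^2+L)g_z=0$ in the sense of distributions. Solutions of elliptic equations with analytic coefficients are analytic \cite{hormander}, and so $g_z\in\cA$. The last claim follows by applying this to $g=\arctan h$ for each continuous macroscopic $h$.

(iii) For bounded smooth $h$ we have $Lh=\lim_{t\to0}(P_th-h)/t$ pointwise, because the probability of leaving a ball from its centre by time $t$ is $o(t)$. Take $h=\chi_r(f)$, with $\chi_r$ smooth, bounded and equal to the identity on $[-r,r]$. Then $Lh$ is $\cF$-measurable, and letting $r\to\infty$ shows the same for $Lf$. Finally,
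\begin{equation}\label{eq:gamma}
2\nabla f\cdot\nabla g=L(fg)-fLg-gLf. \qedhere
\end{equation}
\end{proof}

\section{Separation of force and noise}\label{app:separation}

In the next two lemmas, $V$ is autonomous for a force satisfying (H1).

\begin{lemma}\label{lem:poles}
If $f\in\cA$, then $\Delta f\in\cA$.
\end{lemma}

\begin{proof}
The method of characteristics gives a smooth solution $u(s,z)$, defined near $\{0\}\times\R^n$, of
\begin{equation}\label{eq:hj}
\partial_su+\tfrac12|\nabla u|^2=0,\qquad u(0,\cdot)=f .
\end{equation}
It satisfies $\nabla u(s,z+s\nabla f(z))=\nabla f(z)$. Differentiating in $z$ gives
\begin{equation}\label{eq:riccati}
\Hess u\bigl(s,z+s\nabla f(z)\bigr)=\Hess f(z)\,\bigl[I+s\Hess f(z)\bigr]^{-1}.
\end{equation}

Call a smooth function $h(s,z)$ admissible if $\partial_s^kh(0,\cdot)\in\cA$ for all $k\ge0$. By Lemma~\ref{lem:basic}(iii), admissibility is preserved by $\partial_s$, by $L$ and by $(h,h')\mapsto\nabla h\cdot\nabla h'$. Induction on $k$ in Eq.~\eqref{eq:hj} shows that $u$ is admissible. Differentiation along the line $s\mapsto(s,z+s\nabla f(z))$ is the operator $\partial_s+\nabla u\cdot\nabla$, which therefore preserves admissibility too. It follows that every Taylor coefficient at $s=0$ of $(Lu)(s,z+s\nabla f(z))$, regarded as a function of $z$, belongs to $\cA$.

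Let $\lambda_i(z)$ be the eigenvalues of $\Hess f(z)$, which are real. By Eq.~\eqref{eq:riccati},
\begin{equation}
(Lu)\bigl(s,z+s\nabla f(z)\bigr)=\underbrace{\sum_{i=1}^n\frac{\lambda_i(z)}{1+s\lambda_i(z)}}_{r_z(s)}+\underbrace{b\bigl(z+s\nabla f(z)\bigr)\cdot\nabla f(z)}_{\beta_z(s)} .
\end{equation}
Let $x\sim y$. The Taylor series at $x$ and $y$ agree, so $r_x-r_y=\beta_y-\beta_x$ for small $s$. The right-hand side is analytic on all of $\R$. After clearing denominators, analytic continuation extends the identity along $\R$, and shows that the rational function $r_x-r_y$ has no real pole. It has no other poles and vanishes at infinity, so it is identically zero. At $s=0$ this reads $\Delta f(x)=\Delta f(y)$, and Lemma~\ref{lem:basic}(i) applies.
\end{proof}

\begin{lemma}\label{lem:means}
If $x\sim y$, then every bounded continuous macroscopic function has the same mean on the two spheres of radius $r$ about $x$ and $y$, for all $r>0$.
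\end{lemma}

\begin{proof}
For $g\in\cA$, the mean of $g(x+r\omega)$ over unit vectors $\omega$ is an even analytic function of $r\in\R$. By Pizzetti's formula, its Taylor coefficient of order $2k$ at zero is a universal multiple of $\Delta^kg(x)$. These coefficients agree at $x$ and $y$ by Lemma~\ref{lem:poles}. The general case follows from Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Suppose that $V$ is autonomous, and let $g$ be bounded, continuous and macroscopic. The heat kernel is radial, so $P_t^0g$ is macroscopic by Lemma~\ref{lem:means}. Such functions $g$ form an algebra generating $\cF$, and the monotone class theorem gives condition 1.

For $f\in\cA$, Lemma~\ref{lem:poles} gives
\begin{equation}\label{eq:drift}
b\cdot\nabla f=Lf-\Delta f\in\cA .
\end{equation}
If $x\sim y$, the analytic functions $t\mapsto f(\varphi_t(x))$ and $t\mapsto f(\varphi_t(y))$ thus have the same derivatives $(b\cdot\nabla)^kf$ at zero. They agree for all $t\ge0$, which is condition 2.

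Conversely, assume both conditions. The operator $S_hg=(P_h^0g)\circ\varphi_h$ preserves the bounded continuous macroscopic functions. It is the transition operator of the chain $x\mapsto\varphi_h(x)+\sqrt{2h}\,Z$, with $Z$ standard Gaussian. The drift and covariance of this chain per unit time converge locally uniformly to $b$ and $2I$, and Eq.~\eqref{eq:sde} is well posed. Hence $S_{t/k}^kg\to P_tg$ pointwise as $k\to\infty$ \cite[Thm.~11.2.3]{stroock}, and $P_tg$ is $\cF$-measurable. By condition 1 and Lemma~\ref{lem:basic}(ii), these $g$ generate $\cF$. The monotone class theorem completes the proof.
\end{proof}

\section{Gradient forces}\label{app:gradient}

The following fact belongs to the theory of transnormal functions \cite{wang}. We include a direct proof.

\begin{lemma}\label{lem:distance}
A smooth function $\psi$ on $\R^n$ with $|\nabla\psi|^2=4\psi$ is the squared distance to an affine subspace.
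\end{lemma}

\begin{proof}
Differentiation gives $(\Hess\psi)\nabla\psi=2\nabla\psi$. The gradient line through $x$ is therefore $x+\frac12(e^{2t}-1)\nabla\psi(x)$ for $t\in\R$, and $\psi$ equals $e^{4t}\psi(x)$ along it. So $\pi(x)=x-\frac12\nabla\psi(x)$ lies in $Z=\{\psi=0\}$, and $|x-\pi(x)|^2=\psi(x)$. Since $\sqrt\psi$ is $1$-Lipschitz, $\psi=\dist(\cdot,Z)^2$.

Let $x\notin Z$. Every point on the ray from $\pi(x)$ through $x$ has $\pi(x)$ as a nearest point in $Z$. Sending that point to infinity shows that $Z$ lies in the half-space $\{z:(z-\pi(x))\cdot(x-\pi(x))\le0\}$, which excludes $x$. Hence $Z$ is convex.

On the affine hull of $Z$, the smooth map $\pi$ has the identity as its differential throughout the relative interior of $Z$, and so on all of $Z$. Its image lies in $Z$. By the inverse function theorem, $Z$ is open in its affine hull. It is also closed, so the two coincide.
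\end{proof}

Under (H2), $L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\mu)$, and $P_t=e^{tL}$ \cite{bgl}. Its domain consists of all $g\in L^2(\mu)$ with $Lg\in L^2(\mu)$. Let $\Pi=\E_\mu[\,\cdot\mid\cF]$.

\subsection{Equivalence of (a) and (b)}

If $\cT_\tau(V)=0$, the range of $\Pi$ is invariant under the self-adjoint operator $P_\tau$. Hence $\Pi$ commutes with $P_\tau$. By the spectral theorem it commutes with every $P_t=(P_\tau)^{t/\tau}$ and with $L$. This proves (b), and the converse is immediate.

\subsection{From (b) to (c)}

\emph{Step 1: averaging commutes with macroscopic derivatives.}
Let $\mathcal S$ be the space of smooth functions whose derivatives of all orders grow at most polynomially. By (H2), each $g\in\mathcal S$ lies in the domain of every power of $L$. So does $\Pi g$, which is therefore smooth by elliptic regularity.

Let $\mathcal B$ be the space of smooth macroscopic functions that are bounded together with all their derivatives. By Theorem~\ref{thm:separation}, it contains $P_t^0h$ for every bounded $\cF$-measurable $h$. The projection $\Pi$ commutes with $L$ and with multiplication by macroscopic functions. Applying it to Eq.~\eqref{eq:gamma} gives
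\begin{equation}
\Pi(\nabla f\cdot\nabla g)=\nabla f\cdot\nabla\Pi g,\qquad f\in\mathcal B,\ g\in\mathcal S .
\end{equation}
Now $\Hess g(\nabla f,\nabla f)=\nabla f\cdot\nabla(\nabla f\cdot\nabla g)-\frac12\nabla|\nabla f|^2\cdot\nabla g$, where $\nabla f\cdot\nabla g\in\mathcal S$ and $|\nabla f|^2\in\mathcal B$. Consequently
\begin{equation}\label{eq:hess}
\Pi\bigl[\Hess g(\nabla f,\nabla f)\bigr]=\Hess(\Pi g)(\nabla f,\nabla f).
\end{equation}

\emph{Step 2: the conditional second moment is quadratic.}
Put $q=\Pi|x|^2$ and $W_x=\{\nabla f(x):f\in\mathcal B\}$. The linear space $W_x$ contains $\nabla h(x)$ for every smooth macroscopic $h$, because $\nabla P_t^0(\arctan h)(x)\to\nabla(\arctan h)(x)$ as $t\to0$. By Eq.~\eqref{eq:hess} and polarisation,
\begin{equation}
\Hess q(x)(v,v')=2\,v\cdot v'\qquad\text{for all } x \text{ and all } v,v'\in W_x .
\end{equation}
The function $k=|\nabla q|^2-4q$ is smooth and macroscopic. For $v\in W_x$ it satisfies $v\cdot\nabla k=2\Hess q(\nabla q,v)-4\nabla q\cdot v=0$. Taking $v=\nabla k(x)$ shows that $k$ is constant. Thus $\psi=q+k/4$ satisfies $|\nabla\psi|^2=4\psi$. By Lemma~\ref{lem:distance}, there are a subspace $E$ and a point $c\in E$ such that $\psi=|\xi|^2$, where $x=c+\xi+\zeta$ with $\xi\in E$ and $\zeta\in E^\perp$.

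\emph{Step 3: macroscopic functions do not depend on $\zeta$.}
The function $g=|x|^2-\psi=|c|^2+2c\cdot\xi+|\zeta|^2$ has constant $\Pi g$. Equation~\eqref{eq:hess} gives $\Pi|\nabla_\zeta f|^2=0$, so $\nabla_\zeta f=0$ for all $f\in\mathcal B$. Hence $W_x\subset E$, and every $f\in\cA$ is a function of $\xi$ alone.

\emph{Step 4: polynomials generate the level.}
For $f\in\cA$ we have $\xi\cdot\nabla f=\frac12\nabla\psi\cdot\nabla f\in\cA$. If $\xi\sim\xi'$, the analytic functions $f(e^t\xi)$ and $f(e^t\xi')$ therefore have the same Taylor series in $t$. So $f(\lambda\xi)=f(\lambda\xi')$ for $\lambda>0$, and then for all real $\lambda$. Expanding at $\lambda=0$, we find that
\begin{equation}\label{eq:taylor}
\text{the homogeneous Taylor components at $\xi=0$ of any $f\in\cA$ belong to $\cA$.}
\end{equation}
If all these components agree at two points, so does $f$, by analytic continuation in $\lambda$. The algebra $A$ of macroscopic polynomials on $E$ thus separates macrostates. It contains $|\xi|^2$, and it is Laplacian by Lemma~\ref{lem:poles}.

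By Hilbert's basis theorem, applied as in Ref.~\cite{lin} to the ideal generated by the differences $p(\xi)-p(\xi')$, finitely many $p_1,\dots,p_l\in A$ separate macrostates. They generate $\cF$ by Lemma~\ref{lem:basic}(i) and (ii).

\emph{Step 5: the potential splits and $c=0$.}
By Eq.~\eqref{eq:drift}, $h=\xi\cdot\nabla U=-\frac12b\cdot\nabla\psi$ belongs to $\cA$. Hence
\begin{equation}
U(c+\xi+\zeta)-U(c+\zeta)=\int_0^1h(\lambda\xi)\,\frac{d\lambda}{\lambda}=:U_1(\xi).
\end{equation}
This does not depend on $\zeta$, and it is constant on macrostates by Step 4.

In particular, $\xi$ and $\zeta$ are independent under $\mu$, so $\Pi|\zeta|^2$ is constant. By Step 3, $\Pi(c\cdot\xi)$ is constant too. It equals its mean, which is $-|c|^2$ because $\mu$ is centred. But $|\Pi(c\cdot\xi)|\le|c|\,\Pi|\xi|=|c||\xi|$, and $|\xi|$ is arbitrarily small on sets of positive measure. Thus $c=0$, and (c) holds.

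\subsection{From (c) to (b)}

By Eq.~\eqref{eq:gamma} with $L=\Delta$, a Laplacian algebra is preserved by $\xi\cdot\nabla$, and hence by dilations. For $p\in A$ and $a>0$, Gaussian integration gives
\begin{equation}
P_t^0\bigl(p\,e^{-a|\xi|^2}\bigr)=\kappa^{(\dim E)/2}\,e^{-a\kappa|\xi|^2}\,\bigl(e^{t\kappa\Delta}p\bigr)(\kappa\xi),\qquad \kappa=\frac1{1+4at}.
\end{equation}
The right-hand side is macroscopic. The functions $p\,e^{-a|\xi|^2}$ are bounded, are closed under products, and generate $\cF$. So $V$ is autonomous for free walkers.

Each $f\in\cA$ depends only on $\xi$, and $U_1\in\cA$ by Lemma~\ref{lem:basic}(i). Lemma~\ref{lem:basic}(iii), applied to free walkers, gives $b\cdot\nabla f=-\nabla U_1\cdot\nabla f\in\cA$. As after Eq.~\eqref{eq:drift}, the noiseless motion preserves $\sim$, and Theorem~\ref{thm:separation} gives (b).

Finally, $U_0=\theta(|\xi|^2+|\zeta|^2)/2$ satisfies (c) for every $E$ and $A$. This completes the proof of Theorem~\ref{thm:gradient}. \qed

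\subsection{Finite macrostates}

We will use the following consequence, which is closely related to Theorem B of Ref.~\cite{mendes}.

\begin{lemma}\label{lem:finite}
Assume (H2), and let $V$ be autonomous, with subspace $E$. Let $G'$ be a finite group of orthogonal maps of $E$. Suppose that $\xi'\sim\xi$ implies $\xi'\in G'\xi$ whenever $\xi$ lies in some open set of full measure. Then $V$ is equivalent to the $H$-orbit of $\xi$, for a subgroup $H$ of $G'$.
\end{lemma}

\begin{proof}
Let $H=\{g\in G':g\xi\sim\xi\text{ for all }\xi\}$. For $g\notin H$, the set $\{\xi:g\xi\sim\xi\}$ is a proper algebraic subset of $E$. So macrostates are $H$-orbits on an open set of full measure. By Lemma~\ref{lem:basic}(i), the macroscopic polynomials are exactly the $H$-invariant ones, and these separate the $H$-orbits.
\end{proof}

\section{Networks of anharmonic springs}\label{app:network}

We identify $\R^n$ with $\R^N\otimes\R^d$. For an edge $e=ij$, let $a_e\in\R^N$ be the difference of the $i$th and $j$th basis vectors, and let $\ell_e(x)=|x_i-x_j|^2$. The potential is even, so $\mu$ is centred at zero. Fix $m$ with $w_m\ne0$ as in (H3). The Taylor component of $U$ of degree $2m$ is $w_mF$, where
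\begin{equation}
F=\sum_{e\in\cG}\gamma_e\,\ell_e^m .
\end{equation}
Let $V$ be autonomous. Take $E$ and the algebra $A$ of all macroscopic polynomials from App.~\ref{app:gradient}.

\subsection{Either $E\subset\Com$ or $E\supset\Rel$}

By Eq.~\eqref{eq:split}, the orthogonal projection on $E$ commutes with $\Hess U(x)$ for every $x$. It therefore commutes with the Hessian of any partial derivative of $F$.

Fix an edge $e=ij$ and a unit vector $u\in\R^d$. The operator $(u\cdot\nabla_i)(u\cdot\nabla_j)^{2m-3}$ annihilates the terms of $F$ belonging to other edges. It maps $F$ to a non-zero multiple of $|x_i-x_j|^2+2(m-1)[u\cdot(x_i-x_j)]^2$, whose Hessian is
\begin{equation}
2\,a_ea_e^{T}\otimes\bigl[I+2(m-1)uu^{T}\bigr].
\end{equation}
The largest eigenvalue of this matrix is simple, with eigenvector $a_e\otimes u$. Hence $a_e\otimes u$ lies in $E$ or in $E^\perp$.

Two such vectors that are not orthogonal must lie in the same subspace. Since $\cG$ is connected, all of them do, and they span $\Rel$. If they lie in $E^\perp$, then $E\subset\Com$ and $V$ is a function of the c.o.m. In the next three subsections we assume $E\supset\Rel$ and work inside $E$. Equation~\eqref{eq:taylor}, applied to $U_1$, gives $F\in A$.

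\subsection{Single-spring excitations are macroscopically recognisable}

Let $\Sigma=\{a_e\otimes u:e\in\cG,\ |u|=1\}$. We show that $\Sigma$ is the zero set of a macroscopic polynomial. The argument uses the duality between sums of powers of linear forms and non-negative polynomials \cite{reznick}.

Consider the non-negative form of degree $2m$
\begin{equation}
p(x)=|x|^{2m-2}\Bigl|\sum_ix_i\Bigr|^2+|x|^{2m-4}\sum_{i<j,\ ij\notin\cG}|x_i|^2|x_j|^2+|x|^{2m-6}\sum_{i<j<k}|x_i|^2|x_j|^2|x_k|^2,
\end{equation}
where the last term is omitted if $m=2$. At a zero of $p$, the walkers with $x_i\ne0$ are pairwise adjacent. There are at most two of them, by the last term or by the absence of triangles, and their positions sum to zero. So the zeros of $p$ on the sphere $|x|^2=2$ form exactly $\Sigma$.

Let $\Pi_0$ be the conditional expectation given $\cF$ under the standard Gaussian measure on $E$. By Theorem~\ref{thm:gradient}, it commutes with $L_0=\Delta-x\cdot\nabla$. It thus preserves the polynomials of degree at most $k$, which form a sum of eigenspaces of $L_0$. It also commutes with multiplication by $|x|^2$, and hence with the commutator
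\begin{equation}
[L_0,|x|^2]=2\dim E-2|x|^2+4\,x\cdot\nabla .
\end{equation}
On polynomials, $\Pi_0$ therefore commutes with $x\cdot\nabla$ and with $\Delta$. It follows that $\Pi_0$ preserves forms of each degree, and is self-adjoint for the Fischer product
\begin{equation}
\langle f,g\rangle=f(\partial)g\,(0)=\E\bigl[(e^{-\Delta/2}f)(Z)\,(e^{-\Delta/2}g)(Z)\bigr],
\end{equation}
where $Z$ is standard Gaussian on $E$.

The polynomial $\ell_e^m$ is a positive multiple of $\int[(a_e\otimes u)\cdot x]^{2m}du$, where $du$ is the uniform measure on unit vectors. Also, $\langle(a\cdot x)^{2m},g\rangle=(2m)!\,g(a)$ for forms $g$ of degree $2m$. Hence
\begin{equation}
\langle F,g\rangle=C\sum_e\gamma_e\int g(a_e\otimes u)\,du,\qquad C>0 .
\end{equation}
Now $\langle F,\Pi_0p\rangle=\langle\Pi_0F,p\rangle=\langle F,p\rangle=0$. Since $\Pi_0p\ge0$ and all $\gamma_e>0$, the polynomial $\Pi_0p$ vanishes on $\Sigma$.

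Conversely, we claim that $p(z)>0$ implies $\Pi_0p(z)>0$. Choose $\delta,\eta>0$ with $p\ge\eta$ on the ball $B(z,\delta)$. The macrostate of $z$ is compact, because $|x|^2\in A$. Cover it by $J$ open balls of radius $\delta$ centred at its points. Choose continuous macroscopic functions $h_k\ge0$ with $\int h_k\,dx=1$, whose supports shrink to this macrostate. They can be taken to be functions of $\sum_i(p_i-p_i(z))^2$, where the $p_i$ separate macrostates and include $|x|^2$.

By Lemma~\ref{lem:means}, $h_k$ has the same integral on each of the $J$ balls as on $B(z,\delta)$. This integral is at least $1/J$ for large $k$. The Gaussian density is macroscopic, so
\begin{equation}
\int h_k\,\Pi_0p\,dx=\int h_k\,p\,dx\ge\eta/J .
\end{equation}
The left-hand side tends to $\Pi_0p(z)$, which proves the claim. Thus $\Sigma$ is the zero set of the non-negative macroscopic polynomial $\rho=\Pi_0p+(|x|^2-2)^2$.

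\subsection{The spring lengths are macroscopic}

Apply Lemma~\ref{lem:means} to $e^{-k\rho}$, integrate over radii up to $\epsilon$, take $k$th roots, and let $k\to\infty$. The minimum of $\rho$ on the closed ball of radius $\epsilon$ about $x$ is then seen to be constant on macrostates. Hence $\dist(\cdot,\Sigma)$ is macroscopic.

The set $\Sigma$ is a disjoint union of congruent round spheres, one for each edge. As $\epsilon\to0$, the normalised indicator of $\{\dist(\cdot,\Sigma)<\epsilon\}$ converges weakly to the average of their uniform measures. Apply $P^0_{1/2}$, pass to the limit, and multiply by $e^{|x|^2/2}$. We find that
\begin{equation}
\sum_e\int e^{(a_e\otimes u)\cdot x}\,du=\sum_{k\ge0}c_k\sum_e\ell_e(x)^k,\qquad c_k>0,
\end{equation}
is macroscopic. By Eq.~\eqref{eq:taylor}, so is each power sum $\sum_e\ell_e^k$. The macrostate therefore determines the unordered list of the $\ell_e$.

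\subsection{The shape is macroscopic}

The polynomial $D=\prod_{e\ne e'}(\ell_e-\ell_{e'})^2$ is macroscopic and not identically zero. Let $x\sim y$ with $D(x)>0$. There is a unique permutation $\pi$ of the edges with $\ell_e(x)=\ell_{\pi e}(y)$ for all $e$.

Let $\mathbf 1^\perp$ be the space of vectors in $\R^N$ whose entries sum to zero. For a symmetric operator $M$ on $\mathbf 1^\perp$, extended by zero, put $q_M(z)=z\cdot(M\otimes I)z$. Call a pair $(M,M')$ \emph{matched} if some smooth macroscopic function equals $q_M$ near $x$ and $q_{M'}$ near $y$. Matched pairs form a vector space, which contains the following pairs.
\begin{itemize}
\item The pair $(a_ea_e^T,\,a_{\pi e}a_{\pi e}^T)$, for each edge $e$. Indeed, the $j$th smallest of the $\ell_e$ is continuous and macroscopic, and is smooth where $D>0$. Multiply it by a smooth function of $D$ that vanishes near $0$ and equals $1$ near $D(x)$.
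\item The pair $(\Lambda,\Lambda)$, where $\Lambda=\sum_e\gamma_ea_ea_e^T$. Indeed, $\Delta^{m-1}F$ is a positive multiple of $q_\Lambda$.
\end{itemize}
We have
\begin{equation}
\nabla q_{M_1}\cdot\nabla q_{M_2}=2q_{M_1M_2+M_2M_1},\qquad \Delta q_M=2d\tr M .
\end{equation}
By Lemma~\ref{lem:basic}(iii) for free walkers, matched pairs are closed under the Jordan product $M_1M_2+M_2M_1$, and matched operators have equal traces. In particular $\tr M^2=\tr M'^2$, so $M=0$ if and only if $M'=0$.

The operators $a_ea_e^T$ generate all symmetric operators on $\mathbf 1^\perp$ under the Jordan product. To see this, suppose that all symmetric operators supported on a subspace $S$ have been generated, and that $a_e$ is not orthogonal to $S$. For $v\in S$ with $v\cdot a_e\ne0$, the product of $vv^T$ and $a_ea_e^T$ is a non-zero multiple of $va_e^T+a_ev^T$. Such $v$ span $S$, so we obtain all symmetric operators supported on $S+\R a_e$. Adding the edges of a connected graph one at a time gives the claim.

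Thus $M\mapsto M'$ is an automorphism of the Jordan algebra of real symmetric operators on $\mathbf 1^\perp$. Every such automorphism has the form $M'=OMO^T$ with $O$ orthogonal \cite{faraut}. Then $Oa_e=\pm a_{\pi e}$. The vectors $a_e$ generate the root lattice $\mathbb Z^N\cap\mathbf 1^\perp$, whose isometries fixing the origin are the maps $\pm\sigma$, with $\sigma$ a permutation of the coordinates \cite[Ch.~4]{conway}. Hence $O=\pm\sigma$, and the identity $O\Lambda O^T=\Lambda$ says that $\sigma\in\Aut(\cG)$.

Matched pairs satisfy $q_M(x)=q_{M'}(y)$. Every squared distance is of the form $q_M$, so
\begin{equation}\label{eq:shape}
|x_i-x_j|=|y_{\sigma i}-y_{\sigma j}|\qquad\text{for all } i,j .
\end{equation}
By Lemma~\ref{lem:basic}(i), all $\Aut(\cG)$-invariant polynomials in the squared distances are macroscopic. They determine the shape, which proves Theorem~\ref{thm:network}(a).

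\subsection{One dimension}

For $d=1$, the space $\Com$ is a line, so $E$ is one of the four listed subspaces. If $E\subset\Com$, macrostates lie in $G_E$-orbits because $|\xi|^2$ is macroscopic. If $E\supset\Rel$, then for $x\sim y$ with $D(x)>0$, Eq.~\eqref{eq:shape} gives $y_\Rel=\pm\sigma x_\Rel$. The equality $|x|=|y|$ then gives $y_\Com=\pm x_\Com$. In all cases Lemma~\ref{lem:finite} supplies a subgroup $H$ of $G_E$.

Conversely, $U$ splits along $\Com\oplus\Rel$ and is $G$-invariant. Every pair $(E,H)$ therefore satisfies Theorem~\ref{thm:gradient}(c), with $A$ the algebra of $H$-invariants. Different pairs give different levels: $E$ is the span of the gradients of the macroscopic polynomials, and $H$ consists of the elements of $G_E$ that preserve every macrostate. This proves Theorem~\ref{thm:network}(b). \qed

\section{Information-theoretic consequences}\label{app:information}

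\begin{proof}[Proof of Theorem~\ref{thm:psi}]
By Theorem~\ref{thm:gradient}, $V$ is autonomous for $U_0$. In that stationary system, put $X=X_0$, $Y=X_\tau$ and $V'=V(Y)$. Autonomy gives $I(V_0;V')=I(X;V')\le I(X;Y)<\infty$. The coordinates of $X$ are independent, so
\begin{equation}
\Psi^0_\tau(V)=I(X;V')-\sum_jI(X^j;V')=\E\,D_{\rm KL}\Bigl(p_{X|V'}\,\Big\|\,\prod_jp_{X^j|V'}\Bigr)\ge0 .
\end{equation}
Equality holds if and only if the $X^j$ are conditionally independent given $V'$. By reversibility, $X$ equals $e^{-\theta\tau}Y$ plus isotropic Gaussian noise independent of $Y$. Comparing characteristic functions, equality holds if and only if the $Y^j$ are conditionally independent given $V'$. This is true for local $V$.

Conversely, assume this conditional independence, and write $Y=\xi+\zeta$. Given $V'$, the norm $|\xi|$ is fixed, and $\zeta$ is an independent Gaussian vector on $E^\perp$. With $P_\perp$ the projection on $E^\perp$,
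\begin{equation}
\ln\E\bigl[e^{\lambda\cdot Y}\mid V'\bigr]=\frac{|P_\perp\lambda|^2}{2\theta}+O(|\lambda|).
\end{equation}
The left-hand side is a sum of functions of single coordinates of $\lambda$. Scaling $\lambda$ to infinity shows that $P_\perp$ is diagonal. So $E$ is spanned by a set $S$ of coordinate axes.

The sum $|\xi|^2=\sum_{j\in S}(Y^j)^2$ has conditionally independent terms and zero conditional variance. Each $(x^j)^2$ with $j\in S$ is therefore macroscopic. By Lemma~\ref{lem:finite}, $V$ is equivalent to the orbit of $\xi$ under a group $H$ of coordinate sign changes. The conditional law of $\xi$ is uniform on that orbit. For an orbit with no zero coordinate, this law is a product measure only if $H$ is the product of its coordinate projections. In that case $V$ is local.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
(a) Let $\cF^*$ consist of the measurable sets $S$ for which the event $\{X_0\in S\}$ is almost surely determined by $(V_s)_{s\le0}$. This is a level containing that of $V$. If $g$ is bounded and $\cF^*$-measurable, stationarity shows that $g(X_\tau)$ is a function of $(V_s)_{s\le\tau}$. By the Markov property and the hypothesis,
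\begin{equation}
P_\tau g(X_0)=\E\bigl[g(X_\tau)\mid(X_s)_{s\le0}\bigr]=\E\bigl[g(X_\tau)\mid(V_s)_{s\le0}\bigr].
\end{equation}
So $P_\tau g$ is $\cF^*$-measurable, and $\cF^*$ is autonomous.

(b) Let $\Pi_k=\E_\mu[\,\cdot\mid V^{(k)}]$. Pass to a subsequence along which $\Pi_k$ converges in the weak operator topology to a self-adjoint operator $\Pi$. For $|g|\le1$, Pinsker's inequality gives
\begin{equation}
\bigl\|(1-\Pi_k)P_\tau\Pi_kg\bigr\|_{L^2(\mu)}^2\le2\,\cT_\tau(V^{(k)})\longrightarrow0 .
\end{equation}
By compactness, $P_\tau\Pi_kg\to P_\tau\Pi g$ in norm. Hence $P_\tau\Pi=\Pi P_\tau\Pi$. Taking adjoints shows that $\Pi$ commutes with $P_\tau$, and then $P_\tau\Pi=P_\tau\Pi^2$.

Since $P_\tau$ is injective, $\Pi$ is an orthogonal projection. It preserves positivity and constants, so it is a conditional expectation \cite{bahadur}. Its level is autonomous by Theorem~\ref{thm:gradient}. Finally, orthogonal projections that converge weakly to an orthogonal projection converge strongly.
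\end{proof}

\end{document}
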